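\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\name}{\textsc{NAGL}\xspace}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\BAN}{\mathrm{BAN}}
\newcommand{\gr}{\gamma_{\mathrm{gr}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\tl}{tail}
\DeclareMathOperator{\dfc}{def}

\title{Query Thresholds for Neighborhood-Aware Graph Labeling\\ with Gaussian Rewards on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighborhood-Aware Graph Labeling (\name) is the optimization problem behind bandits with network interference: give each of the $n$ vertices of a graph $G$ one of $L$ labels so as to maximize $\sum_v f_v(x_{N[v]})$.
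We take the values of the functions $f_v$ to be independent standard Gaussians and ask, for each individual graph, how much reward can be collected with a given number of adaptive evaluation queries and unrestricted computation.

For large label sets the answer is a combinatorial parameter $\Lambda_s(G)$.
For every $\varepsilon>0$, every $L\ge L_0(\varepsilon)$, every graph and every $s$, a fraction $\Lambda_s(G)/n-\varepsilon$ of the expected optimum is attainable with $nL^s$ queries, while exceeding $\Lambda_s(G)/n+\varepsilon$ takes more than $L^{\varepsilon^2s/8}-n-1$ queries.
This gives the exact approximation ratio of polynomial-query algorithms on every graph sequence when $L\to\infty$.
For every $L\ge2$, a constant ratio is attainable with polynomially many queries if and only if a block version of the Grundy domination number is linear in $n$.
The same thresholds hold for Bayesian bandits with this prior and a polynomial horizon.
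The lower bounds are unconditional, and follow from a simulation of arbitrary query algorithms by algorithms that fix the labels in a predetermined order.

For fixed $L$, we also give an asymptotically optimal polynomial-time algorithm on lattices whose interference radius is growing but sublinear in the side length, and we find the query threshold of adjacent NK landscapes with linear-size neighborhoods.
Finally, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm comes within a factor $n^{1/2-\varepsilon}$ of the best $2n$-query algorithm on all graphs, even for $L=2$.
\end{abstract}

\section{Introduction}

Objectives assembled from overlapping local terms occur in graphical models, in fitness landscapes, and in the allocation of treatments on a network.
If each term involves a few variables, the terms can be tabulated, and the difficulty lies in combining them.
If a term involves hundreds of variables, an algorithm sees only a vanishing part of its table.
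The first question is then which interaction patterns allow a good solution to be found from so little information.

We study this question for Neighborhood-Aware Graph Labeling (\name), introduced by Shahverdikondori, Elahi, Thiran and Kiyavash~\cite{nagl}.
Each vertex $v$ of a graph $G$ receives one of $L$ labels and earns a reward $f_v(x_{N[v]})$ determined by the labels on its closed neighborhood.
The total reward is to be maximized.
They solve the problem in time $L^{\tw(G^2)+1}n^{O(1)}$ and show, by a reduction to stars, that the base $L$ is optimal under SETH.
They also give approximation algorithms for nonnegative rewards.
All of their algorithms for general rewards enumerate entire local tables, of size up to $L^{\Delta(G)+1}$.
They ask for guarantees that come from properties of the rewards, possibly on general graphs.

The problem comes from bandits with network interference~\cite{agarwal,jamshidi}, where the size of the tables is also a statistical obstacle.
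A round reveals one noisy entry of each table, so regret bounds for unstructured rewards say nothing until the horizon is exponential in the degrees.
In the worst case this is unavoidable, because a single hidden entry may carry all the reward.
We therefore consider \emph{random} tables with independent Gaussian entries.
This is the standard prior of a Bayesian learner who assumes no structure, and the experiments of~\cite{nagl} also use random tables.

For random tables, neither $\tw(G^2)$ nor the degree predicts what is achievable.
The relevant structure is an \emph{order}.
Suppose that the labels are fixed block by block.
If a neighborhood has at most $s$ vertices in the last block that it meets, then at most $L^s$ entries of its table still matter when that block is reached, however large the neighborhood is.
The freedom in the block can be shared among all such neighborhoods.
The parameter $\Lambda_s(G)$ is the value of the best order and the best sharing.
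Our main theorem says that, for large $L$, no adaptive algorithm does noticeably better until it makes $L^{\Omega(s)}$ queries.

Random \name is also Kauffman's NK model~\cite{kauffman} on an arbitrary undirected interaction graph.
The closest earlier result is the query threshold of Addario-Berry and Maillard~\cite{crem} for the continuous random energy model.
There the terms depend on nested prefixes of the variables, so the model supplies the order.
A general graph supplies none.
An algorithm may keep many partial labelings, combine them, and revise any label at any time, and the main work is to extract an order from such an algorithm.

Appendix~\ref{app:related} compares our results with other work, and Appendix~\ref{app:proofs} contains the proofs left out of the main text.

\medskip\noindent
\textbf{Contributions.}
Rewards are independent standard Gaussians, and ratios compare expected values.
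\begin{itemize}
\item For every graph and every $L\ge2$, we show that an algorithm with $Q$ queries can be replaced by one that fixes the labels irrevocably in a predetermined order and consults a table only once at most $s$ of its labels are unfixed.
The loss per vertex is $O(\sqrt{\log(Q+n+1)/s})$ (Theorem~\ref{thm:normal}).

\item For $L\ge L_0(\varepsilon)$ and every graph, we show that $nL^s$ queries attain the ratio $\Lambda_s(G)/n-\varepsilon$, and that exceeding $\Lambda_s(G)/n+\varepsilon$ takes more than $L^{\varepsilon^2s/8}-n-1$ queries (Theorem~\ref{thm:main} and Corollary~\ref{cor:exponent}).
These statements count queries and do not restrict time.
The underlying additive bounds extend to monotone Lipschitz functions of Gaussians (Theorem~\ref{thm:lipschitz}).

\item We characterize the graph sequences on which polynomially many queries give a constant ratio, for every $L\ge2$, and those on which they give ratios arbitrarily close to $1$, for $L\to\infty$ (Corollary~\ref{cor:dichotomy}).
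Both characterizations carry over to Bayesian bandits with a polynomial horizon (Corollary~\ref{cor:bandit}).

\item For fixed $L$, we obtain ratio $1-o(1)$ in polynomial time on lattices whose interference radius tends to infinity and is sublinear in the side length.
On a cycle with neighborhoods of size about $\beta n$, the best reward per vertex with subexponentially many queries tends to $(1-\beta)\sqrt{2\ln L}$ (Theorem~\ref{thm:lattice}).

\item Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, polynomial-time algorithms lose a factor $n^{1/2-\varepsilon}$ against the best $2n$-query algorithm on some graphs, even for $L=2$.
The exponent $1/2$ is optimal (Theorem~\ref{thm:np}).
\end{itemize}

\section{Preliminaries and problem setup}

Let $G=(V,E)$ have $n$ vertices, and let $\lcal$ be a set of $L\ge2$ labels.
Throughout, $h:=\ln L$.
The \emph{term} $v$ is the function $f_v:\lcal^{N[v]}\to\mathbb R$, which we view as a table.
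The objective is $F(x)=\sum_v f_v(x_{N[v]})$, and $\OPT=\max_xF(x)$.
We abbreviate $f_v(x_{N[v]})$ to $f_v(x)$.
Except in Theorem~\ref{thm:lipschitz}, all entries of all tables are independent standard Gaussians.

An algorithm knows $G$ and $L$, may be randomized, and has black-box access to the tables: one \emph{query} returns one entry.
We write $\ALG_Q(G)$ for the supremum of $\E F(x)$ over algorithms that output a labeling $x$ after at most $Q$ adaptive queries.
The \emph{ratio} of an algorithm is $\E F(x)/\E\OPT$.

\begin{definition}[Schedule]
A \emph{schedule} is an ordered partition $(B_1,\dots,B_m)$ of $V$ into possibly empty blocks.
A term $v$ \emph{closes at} $i$ if $B_i$ is the last block that meets $N[v]$, and then $\tl(v):=N[v]\cap B_i$.
Given an integer $s\ge0$, the term is \emph{active} if $|\tl(v)|\le s$.
The \emph{tail graph} is the bipartite graph that joins each active term to the vertices of its tail.
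\end{definition}

\begin{definition}[The parameters $\Lambda_s$ and $\mu_s$]
In an \emph{allocation}, each vertex distributes at most one unit of mass among its neighbors in the tail graph.
Let $a_v$ be the mass received by the term $v$, so that $a_v=0$ if $v$ is inactive.
Define
\[
\Lambda_s(G):=\max\sum_{v\in V}\sqrt{a_v},
\]
where the maximum is over all schedules and allocations.
Define $\mu_s(G)$ as the largest size of a matching in the tail graph of any schedule.
\end{definition}

Informally, a vertex offers $L$ choices.
A term with mass $a_v$ gets the best of $L^{a_v}$ entries, which is worth about $\sqrt{2ha_v}$.

\begin{definition}[Staged strategy]
Fix a chain $\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_m=V$, independently of the tables.
Put $R_0:=\emptyset$ and
\[
R_i:=\{v: |N[v]\setminus P_{i-1}|\le s\}\qquad(1\le i\le m).
\]
In stage $i$, a \emph{staged strategy with lookahead $s$} sees the entire tables of the terms in $R_i$, and then irrevocably labels $P_i\setminus P_{i-1}$.
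The terms of $R_i\setminus R_{i-1}$ are \emph{released} in stage $i$.
Let $\Gamma_s(G)$ be the supremum of $\E F(x)$ over all chains and strategies.
\end{definition}

Private randomness does not increase $\Gamma_s$, since it can be fixed.
By appending an idle stage we may assume $R_m=V$.

Let $r_s(G)$ be the largest length of a sequence $p_1,\dots,p_r$ in which each $N[p_j]$ has more than $s$ vertices outside $\bigcup_{i<j}N[p_i]$.
Then $r_s(G)\le n/(s+1)$, and $r_0(G)$ is the \emph{Grundy domination number} $\gr(G)$~\cite{grundy}.

We use three standard facts, all found in~\cite{blm}.
\begin{enumerate}
\item[(G1)] The expected maximum of $M$ centered Gaussians of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\ln M}$, whatever their joint law.
\item[(G2)] A $K$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\Pr[Y\ge\E Y+t]\le e^{-t^2/(2K^2)}$ for $t\ge0$.
\item[(G3)] (Sudakov--Fernique.) If finite centered Gaussian processes satisfy $\E(X_y-X_z)^2\ge\E(X'_y-X'_z)^2$ for all $y,z$, then $\E\max X\ge\E\max X'$.
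\end{enumerate}
Let $\kappa_L$ be the expected maximum of $L$ independent standard Gaussians.
We have $\kappa_2=1/\sqrt\pi$ and $\kappa_L/\sqrt{2h}\to1$ as $L\to\infty$.
In particular, $\kappa_L=\Theta(\sqrt h)$ uniformly in $L\ge2$.

We also need Talagrand's transportation inequality~\cite{talagrand}, in the sequential form that its proof gives (see Appendix~\ref{app:transport}).

\begin{lemma}[Sequential transport]\label{lem:transport}
Let $\xi$ be a standard Gaussian vector in $\mathbb R^q$, and let $\mathcal E\subseteq\mathbb R^q$ have Gaussian measure $p>0$.
There is a random vector $Z'$, distributed as a standard Gaussian conditioned on $\mathcal E$, such that each $Z'_t$ is a function of $\xi_1,\dots,\xi_t$ and $\E\|Z'-\xi\|_2^2\le2\ln(1/p)$.
\end{lemma}

\section{Query hardness of \name}

We first reduce arbitrary algorithms to staged strategies.
We then bound staged strategies in two ways: sharply for large $L$, and more coarsely for all $L$.

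\subsection{From adaptive queries to staged strategies}

\begin{theorem}[Removing backtracking]\label{thm:normal}
For every graph $G$, every $L\ge2$ and all integers $s,Q\ge0$,
\[
\Gamma_s(G)\le\ALG_{nL^s}(G)
\qquad\text{and}\qquad
\ALG_Q(G)\le\Gamma_s(G)+2\sqrt{n\,r_s(G)\ln(Q+n+1)}.
\]
\end{theorem}

The idea is that a few queries of any run determine most of its output.
We decide in advance which queries these will be, and perturb the answers slightly so that the decision comes true.

\begin{proof}
For the first inequality, we simulate a staged strategy.
When a term is released, query the at most $L^s$ entries that agree with the labels already fixed, and fill the rest of its table with private Gaussians.
Given the past, the resulting tables have independent standard Gaussian entries.
They agree with the true tables at the final labeling.

For the second inequality, it suffices to consider a deterministic algorithm.
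Let $q:=Q+n$.
We may assume that it never repeats a query, that it queries all $n$ entries selected by its output $x$, and that it makes exactly $q$ queries.
For the last assumption we allow dummy queries, answered by independent Gaussians.
The vector $Z$ of answers is then standard Gaussian in $\mathbb R^q$, and the $t$-th query is a function of $Z_1,\dots,Z_{t-1}$.
Let $\tau_v$ be the time at which $f_v(x)$ is queried.
These times are distinct functions of $Z$, and $F(x)=\sum_vZ_{\tau_v}$.

\emph{Signatures.}
Start with $P=\emptyset$ and scan the terms in increasing order of $\tau_v$.
Whenever $|N[v]\setminus P|>s$, call $v$ a \emph{pin} and add $N[v]$ to $P$.
The \emph{signature} $\Pi(Z)$ lists the pins $p_1,\dots,p_r$ and their times $t_1<\dots<t_r$.
Since $r\le r_s(G)$, there are at most $(nq+1)^{r_s(G)}\le(q+1)^{2r_s(G)}$ signatures.

\emph{One strategy for each signature.}
Fix a signature $\pi$ of positive probability.
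Put $P_i:=N[p_1]\cup\dots\cup N[p_i]$ for $i\le r$ and $P_{r+1}:=V$.
Put $t_0:=1$ and $t_{r+1}:=q+1$.
In stage $i$, the strategy runs the algorithm through the queries at times $t_{i-1}\le t<t_i$.
If query $t$ addresses a table in $R_i$, let $\xi_t$ be the true entry.
Otherwise let $\xi_t$ be a fresh private Gaussian.
The answer given to the algorithm is $Z'_t$, from Lemma~\ref{lem:transport} applied to $\mathcal E=\{\Pi=\pi\}$.

Each $\xi_t$ is an unread Gaussian chosen as a function of $\xi_1,\dots,\xi_{t-1}$, so $\xi$ is standard Gaussian.
Hence the simulated run is distributed as a true run conditioned on $\Pi=\pi$.
In particular, it has signature $\pi$ almost surely.
At the end of stage $i\le r$, the strategy can compute the query at time $t_i$.
This query names the labels that the eventual output gives to $N[p_i]$, and the strategy fixes these labels.
In stage $r+1$ it fixes the rest of the output.

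Consider a term $v$ with $t_{i-1}\le\tau_v<t_i$ in the simulated run.
Either $v=p_{i-1}$, or $v$ was scanned when $P=P_{i-1}$ and did not become a pin.
In both cases $v\in R_i$, so $\xi_{\tau_v}$ is the true value of $f_v(x)$.
The strategy therefore earns
\[
\sum_v\xi_{\tau_v}\ \ge\ \sum_vZ'_{\tau_v}-\sqrt n\,\|Z'-\xi\|_2 .
\]
Taking expectations, the original algorithm satisfies
\[
\E[F(x)\mid\Pi=\pi]\le\Gamma_s(G)+\sqrt{2n\ln(1/\Pr[\Pi=\pi])}.
\]
Average over $\pi$ and apply Jensen's inequality.
The entropy of $\Pi$ is at most $2r_s(G)\ln(q+1)$, which gives the claim.
\end{proof}

\subsection{From staged strategies to schedules}\label{sec:closure}

A staged strategy still has more options than block-by-block optimization.
It may see a table many stages before the term closes, and choose earlier labels with that table in mind.
The next theorem shows that this is worth little when $L$ is large.
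Define
\[
\eta_L:=4\sqrt{\ln(9\lceil\ln L\rceil)},
\]
and note that $\eta_L/\sqrt h\to0$ as $L\to\infty$.

\begin{theorem}[Value of staged strategies]\label{thm:staged}
For every graph $G$, every $L\ge2$ and every $s\ge0$, we have $\Gamma_s(G)\le\sqrt{2h}\,\Lambda_s(G)+\eta_Ln$.
\end{theorem}

Fix a chain with $R_m=V$ and a deterministic strategy with output $x$.
We enlarge the sets $P_i$ by adding vertices whose labels are already nearly forced by the released tables.

\paragraph{Closing the chain.}
Given weights $w_v\ge0$ on the terms, write $w(A)=\sum_{v\in A}w_v$ and
\[
\psi_i(U):=w\bigl(\{v\in R_i:N[v]\subseteq U\}\bigr)-h|U|\qquad(U\subseteq V).
\]
Put $U_0:=\emptyset$.
For $i=1,\dots,m$, breaking ties by a fixed rule, let
\begin{itemize}
\item $U_i$ maximize $\psi_i$ among the supersets of $U_{i-1}\cup P_i$;
\item $U_i'$ maximize $\psi_i$ among the sets $U$ with $U_{i-1}\subseteq U\subseteq U_i$.
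\end{itemize}
These sets depend on the weights and the chain, but not on the tables.
For every $i\ge0$,
\begin{equation}\label{eq:maximal}
\psi_i(U)\le\psi_i(U_i)\qquad\text{whenever }U\supseteq U_i .
\end{equation}
The blocks $B_i:=U_i\setminus U_{i-1}$ form a schedule, to which the words ``closes'', ``tail'' and ``active'' now refer.
A term of $R_i$ that closes at $i$ is active, because its tail lies in $N[v]\setminus P_{i-1}$.
Finally, put
\[
W_i:=U_i\setminus(U_{i-1}\cup P_i),
\qquad
\dfc(w):=\sum_{i=1}^m\bigl(\psi_i(U_i')-\psi_{i-1}(U_{i-1})\bigr).
\]
The deficiency $\dfc(w)$ has two roles.
It bounds the weight that this schedule cannot supply, and it bounds the probability that the strategy reaches the corresponding rewards.

\begin{lemma}[Small deficiency gives an allocation]\label{lem:flow}
The schedule $(B_1,\dots,B_m)$ has an allocation with $\sum_v(w_v-ha_v)^+\le\dfc(w)$.
\end{lemma}

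\begin{proof}
Let $A_i$ be the set of terms in $R_i$ that close at $i$.
Give each vertex of $B_i$ supply $h$ and each $v\in A_i$ demand $w_v$, and take a maximum flow along the tail graph.
By the max-flow min-cut theorem, the unmet demand equals $w(A)-h|D|$ for some $A\subseteq A_i$, where $D$ is the union of the tails of $A$.
We have
\[
w(A)-h|D|\le\psi_i(U_{i-1}\cup D)-\psi_i(U_{i-1})\le\psi_i(U_i')-\psi_i(U_{i-1}).
\]
A term outside $\bigcup_iA_i$ is released in some stage $j$ after it closes, so that $N[v]\subseteq U_{j-1}$.
The total weight of these terms is at most $\sum_j(\psi_j(U_{j-1})-\psi_{j-1}(U_{j-1}))$.
The two bounds add up to $\dfc(w)$.
Dividing the flows by $h$ gives the allocation.
\end{proof}

Now let $\theta\in\mathbb Z_{\ge0}^V$, and use the weights $w_v=\theta_v^2/2$.
Call an entry of $f_v$ \emph{good} if $\theta_v=0$ or the entry is at least $\theta_v$.
Entries are good independently, each with probability at most $e^{-w_v}$.
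A labeling is \emph{good for} a set of terms if it selects a good entry in each of them.
For a set $A$ of terms and a set $D$ of vertices, let $A[D]:=\{v\in A:N[v]\cap D\ne\emptyset\}$.

\begin{lemma}[Counting extensions]\label{lem:moment}
Let $W\subseteq V$, fix the labels outside $W$, and let $X$ be the number of labelings of $W$ for which the result is good for $A$.
Suppose that $h|D|-w(A[D])\le\ln b$ for all $D\subseteq W$.
Then $(\E X^j)^{1/j}\le j^{|W|}b$ for every integer $j\ge1$.
\end{lemma}

\begin{proof}
Consider labelings $y^1,\dots,y^j$ of $W$.
Let $D_t$ be the set of vertices $u$ with $y^t_u\notin\{y^1_u,\dots,y^{t-1}_u\}$.
In the terms of $A[D_t]$, the labeling $y^t$ selects entries that no earlier labeling selects.
So all $j$ labelings are good with probability at most $\prod_te^{-w(A[D_t])}$.
Given $y^1,\dots,y^{t-1}$, at most $L^{|D|}(t-1)^{|W\setminus D|}$ choices of $y^t$ have $D_t=D$.
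The sum of the $t$-th factor over $y^t$ is therefore at most
\[
b\sum_{D\subseteq W}(t-1)^{|W\setminus D|}=b\,t^{|W|}.
\]
Summing over $y^j,\dots,y^1$ in this order gives $\E X^j\le b^j(j!)^{|W|}$.
\end{proof}

\begin{lemma}[Large deficiency is unlikely]\label{lem:guess}
Let $\mathcal G$ be the event that the output $x$ is good for all terms, and let $k:=\lceil h\rceil$.
Then $\Pr[\mathcal G]^2\le(4ek^2)^n\,e^{-\dfc(w)}$.
\end{lemma}

\begin{proof}
Define three sets of terms:
\begin{align*}
O_i&:=\{v\in R_{i-1}:N[v]\subseteq U_i',\ N[v]\not\subseteq U_{i-1}\},\\
J_i&:=\{v\in R_i\setminus R_{i-1}:N[v]\subseteq U_i'\},\\
C_i&:=\{v\in R_i:N[v]\subseteq U_i,\ N[v]\cap W_i\neq\emptyset\}.
\end{align*}
For a labeling $y$, let $\mathcal O_i(y)$ be the set of extensions of $y_{U_{i-1}}$ to $U_i'$ that are good for $O_i$.
Let $\mathcal C_i(y)$ be the set of extensions of $y_{U_{i-1}\cup P_i}$ to $U_i$ that are good for $C_i$.
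Put $X(y):=\prod_i|\mathcal O_i(y)|\,|\mathcal C_i(y)|$.

\emph{An observer who guesses the output.}
An observer watches the strategy, and enters stage $i$ holding a labeling $g$ of $U_{i-1}$.
She does the following.
\begin{enumerate}
\item Before the new tables are released, she draws a uniform element of $\mathcal O_i(g)$.
\item After they are released, she tests whether this element is good for $J_i$, and then discards it.
\item She extends $g$ by the labels that the strategy gives to $P_i\setminus U_{i-1}$, and replaces $g$ by a uniform element of $\mathcal C_i(g)$.
\end{enumerate}
She fails if a test fails or if she must draw from an empty set.
The tables of $J_i$ are independent of everything up to step~1 of stage $i$.
Hence she survives all stages with probability at most $\exp(-\sum_iw(J_i))$.

Conversely, fix tables for which $\mathcal G$ holds.
Then $X(x)\ge1$, and with probability $1/X(x)$ every draw agrees with $x$.
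In that case she survives.
Thus, reading the integrand as $0$ outside $\mathcal G$,
\begin{equation}\label{eq:observer}
\E\bigl[\mathbf 1_{\mathcal G}/X(x)\bigr]\le\exp\Bigl(-\sum_iw(J_i)\Bigr).
\end{equation}

\emph{The sets of candidates are small.}
Fix a labeling $y$, independently of the tables.
For $D\subseteq W_i$, the choice of $U_i$ gives
\[
h|D|-w(C_i[D])=\psi_i(U_i\setminus D)-\psi_i(U_i)\le0 .
\]
For $D\subseteq U_i'\setminus U_{i-1}$, inequality~\eqref{eq:maximal} gives
\[
h|D|-w(O_i[D])=\psi_{i-1}(U_i'\setminus D)-\psi_{i-1}(U_i')\le\psi_{i-1}(U_{i-1})-\psi_{i-1}(U_i')=:\ln b_i .
\]
By Lemma~\ref{lem:moment}, the $2k$-norms of the random variables $|\mathcal C_i(y)|$ and $|\mathcal O_i(y)|$ are at most $(2k)^{|B_i|}$ and $(2k)^{|B_i|}b_i$, respectively.
All terms of $O_i\cup C_i$ close at $i$, so counts with different indices $i$ are independent.
The Cauchy--Schwarz inequality now gives $(\E X(y)^k)^{1/k}\le(2k)^{2n}\prod_ib_i$.
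There are $L^n\le e^{kn}$ labelings, so
\begin{equation}\label{eq:lists}
\E X(x)\le\Bigl(\sum_y\E X(y)^k\Bigr)^{1/k}\le(4ek^2)^n\prod_ib_i .
\end{equation}

By Cauchy--Schwarz again, $\Pr[\mathcal G]^2$ is at most the product of the left sides of~\eqref{eq:observer} and~\eqref{eq:lists}.
Since $w(J_i)=\psi_i(U_i')-\psi_{i-1}(U_i')$, we have $\sum_i(w(J_i)-\ln b_i)=\dfc(w)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:staged}]
Let $\Theta_v:=\lfloor f_v(x)^+\rfloor$, and let $w^\Theta$ be the weights $\Theta_v^2/2$.
On the event $\Theta=\theta$, the output is good for the thresholds $\theta$.
Taking logarithms in Lemma~\ref{lem:guess} and averaging over $\theta$ gives
\[
\E\dfc(w^\Theta)\le n\ln(4ek^2)+2H(\Theta),
\]
where $H$ denotes entropy.

The sum $\sum_v\Theta_v$ is at most the maximum of $\sum_{v\in A}f_v(y)$ over all labelings $y$ and all sets $A$.
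By (G1), its expectation is at most $n\sqrt{2\ln(2L)}\le2n\sqrt k$.
A nonnegative integer variable with mean $t$ has entropy at most $\ln(e(1+t))$, by comparison with the geometric law.
Subadditivity and concavity give $H(\Theta)\le n\ln(3e\sqrt k)$.
Hence
\[
\E\dfc(w^\Theta)\le n\ln(36e^3k^3)\le3n\ln(9k).
\]
Let $a$ be the allocation that Lemma~\ref{lem:flow} provides for $w^\Theta$.
Then
\begin{equation}\label{eq:profile}
f_v(x)\le1+\Theta_v\le\sqrt{2ha_v}+1+\sqrt{2(w^\Theta_v-ha_v)^+}.
\end{equation}
Summing over $v$ gives $F(x)\le\sqrt{2h}\,\Lambda_s(G)+n+\sqrt{2n\dfc(w^\Theta)}$.
The last two summands have total expectation at most $n+n\sqrt{6\ln(9k)}\le\eta_Ln$.
\end{proof}

\subsection{Inapproximability for every label set}

For small $L$, the error term in Theorem~\ref{thm:staged} exceeds the optimum.
The same closure still gives a bound that vanishes with $\mu_s(G)/n$.

\begin{lemma}[Terms that are released late]\label{lem:late}
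Fix a staged strategy, a set $A$ of terms and a set $S$ of vertices.
Suppose that each $v\in A$ satisfies $N[v]\subseteq P_{j-1}\cup S$, where $j$ is the stage in which $v$ is released.
Then $\E\sum_{v\in A}f_v(x)\le\sqrt{2h|A||S|}$.
In particular, $\Gamma_0(G)=0$.
\end{lemma}

\begin{proof}
For $z\in\lcal^S$, let $x^z$ be $x$ with its labels on $S$ replaced by $z$.
For fixed $z$ and $v\in A$, the entry that $x^z$ selects in $f_v$ is determined before $f_v$ is released.
Hence $\sum_{v\in A}f_v(x^z)$ is a centered Gaussian of variance $|A|$.
Since $x$ is one of the $L^{|S|}$ labelings $x^z$, the bound follows from (G1).
For $s=0$, take $A=V$ and $S=\emptyset$.
\end{proof}

\begin{theorem}[A bound for all $L$]\label{thm:allL}
For every graph $G$, every $L\ge2$ and every $s\ge1$, we have $\Gamma_s(G)\le4\sqrt h\,n^{3/4}\mu_s(G)^{1/4}$.
\end{theorem}

\begin{proof}
Write $\mu=\mu_s(G)$, so that $1\le\mu\le n$, and put $K:=\sqrt{n/\mu}$.
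Fix a staged strategy, and close its chain as in Section~\ref{sec:closure} with all weights equal to $h/K$.
The inequality $\psi_i(U_i)\ge\psi_i(U_i\setminus W_i)$ shows that at least $K|W_i|$ terms close at $i$.
So $W:=\bigcup_iW_i$ has at most $n/K=\sqrt{n\mu}$ vertices.
By induction, $U_i\subseteq P_i\cup W$ for all $i$.

By K\H onig's theorem, the tail graph has a vertex cover consisting of a set $Y$ of terms and a set $S$ of vertices, with $|Y|+|S|\le\mu$.
Call a term \emph{exceptional} if it lies in $Y$, or if it closes at some $i$ and lies in $R_{i-1}$.
An exceptional term outside $Y$ that closes at $i$ is active, so its tail lies in $S\cap B_i$.
By~\eqref{eq:maximal}, applied to $\psi_{i-1}$ and $U_{i-1}\cup(S\cap B_i)$, there are at most $K|S\cap B_i|$ such terms.
Hence at most $K\mu=\sqrt{n\mu}$ terms are exceptional.
By Lemma~\ref{lem:late} with the vertex set $V$, they contribute at most $\sqrt{2h}\,n^{3/4}\mu^{1/4}$.

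Any other term $v$ closes at some $i$ and is released in a stage $j\ge i$.
If $j>i$, then $N[v]\subseteq U_{j-1}$.
If $j=i$, then $v$ is active and its tail lies in $S$.
In both cases $N[v]\subseteq P_{j-1}\cup W\cup S$.
Since $|W\cup S|\le2\sqrt{n\mu}$, Lemma~\ref{lem:late} bounds the contribution of these terms by $2\sqrt h\,n^{3/4}\mu^{1/4}$.
\end{proof}

\subsection{On the parameters $\Lambda_s$ and $\mu_s$}

Both parameters are nondecreasing in $s$.
The next lemma, proved in Appendix~\ref{app:parameters}, shows that $\mu_s$ is a block version of the Grundy domination number.
It also shows that $\Lambda_s/n$ tends to $0$, or to $1$, exactly when $\mu_s/n$ does.

\begin{lemma}\label{lem:parameters}
For every graph, $\mu_1=\gr$, $\mu_{\Delta(G)+1}=n$, and $\mu_s\le\Lambda_s\le\sqrt{\mu_s(2n-\mu_s)}\le n$.
\end{lemma}

Two examples separate these parameters from $\tw(G^2)$.
A star has $\tw(G^2)=n-1$, yet $\mu_1\ge n-1$, as one sees by scheduling the center first.
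A disjoint union of $k$-cliques has $\tw(G^2)=k-1$.
All terms of a clique have the same tail, so $\mu_s=ns/k$ and $\Lambda_s=n\sqrt{s/k}$ for $s\le k$.
By Corollary~\ref{cor:dichotomy} below, cliques of size $\log^2n$ already rule out a constant ratio with polynomially many queries.

\section{Algorithm and matching bound}

\subsection{Optimizing block by block}

Given a schedule, let $A_i$ be the set of active terms that close at $i$.
The \emph{block algorithm} performs the following steps for $i=1,\dots,m$.
\begin{enumerate}
\item For each $v\in A_i$, query the entries of $f_v$ that agree with the labels of the earlier blocks.
\item Label $B_i$ so as to maximize $\sum_{v\in A_i}f_v$.
\end{enumerate}
It makes at most $nL^s$ queries.

\begin{theorem}\label{thm:block}
For every graph $G$, every $L\ge2$ and every $s\ge0$,
\[
\ALG_{nL^s}(G)\ge\max\bigl\{\kappa_L\,\mu_s(G),\ \sqrt{2h}\,\Lambda_s(G)-3n\bigr\}.
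\]
\end{theorem}

\begin{proof}
Inactive terms are never queried, so they contribute $0$ in expectation.
Let $Y_i$ be the maximum in step~2.
Given the earlier blocks, the restricted tables of $A_i$ have independent standard Gaussian entries, indexed by the labelings of the tails.

Take a matching in the tail graph, and let $S_i$ be its set of vertices in $B_i$.
If two labelings of $B_i$ differ on $j$ vertices of $S_i$, then they select different entries in at least $j$ terms of $A_i$.
Compare with the process $\sum_{u\in S_i}g_u(y_u)$, where all $g_u(\cdot)$ are independent standard Gaussians.
By (G3), $\E Y_i\ge\kappa_L|S_i|$.
This proves the first bound.

Now take an allocation, and put $\theta_v:=(\sqrt{2ha_v}-1)^+$.
For a standard Gaussian $Z$ and $t\ge0$, Jensen's inequality gives
\[
\Pr[Z\ge t]=\tfrac12e^{-t^2/2}\E e^{-t|Z|}\ge\tfrac12e^{-t^2/2-t}.
\]
Hence $\pi_v:=\Pr[Z\ge\theta_v]\ge\frac12L^{-a_v}$.
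Let $X$ count the labelings of $B_i$ with $f_v\ge\theta_v$ for all $v\in A_i$.
Classify pairs of labelings by the set $C$ on which they agree.
The terms whose tails lie in $C$ receive total mass at most $|C|$, so
\[
\frac{\E X^2}{(\E X)^2}\le\sum_{C\subseteq B_i}L^{-|C|}\prod_{v\in A_i:\ \tl(v)\subseteq C}\pi_v^{-1}\le2^{|A_i|+|B_i|}.
\]
Thus $Y_i\ge\sum_{v\in A_i}\theta_v$ with probability at least $2^{-|A_i|-|B_i|}$.
The function $Y_i$ is $\sqrt{|A_i|}$-Lipschitz in the entries, so (G2) gives
\[
\E Y_i\ge\sum_{v\in A_i}\theta_v-\sqrt{2|A_i|(|A_i|+|B_i|)\ln2}.
\]
By Cauchy--Schwarz, the square roots sum to at most $2n\sqrt{\ln2}<2n$.
Since $\theta_v\ge\sqrt{2ha_v}-1$, the second bound follows.
\end{proof}

Taking $s=\Delta(G)+1$, and using (G1) for the other direction, we obtain for every graph
\begin{equation}\label{eq:opt}
\kappa_Ln\le\E\OPT\le\sqrt{2h}\,n .
\end{equation}
For large $L$, the graph thus has almost no effect on the optimum.
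It determines only how much of the optimum can be found.

\begin{remark}[Queries and time]
Step~2 is a weighted constraint satisfaction problem whose scopes are the tails.
Dynamic programming as in~\cite{nagl} solves it in time exponential in the treewidth of that smaller problem.
We claim no polynomial time bound in general, either for step~2 or for finding the schedule; see Section~\ref{sec:np}.
\end{remark}

\subsection{The threshold and its tightness}

Theorems~\ref{thm:normal}, \ref{thm:staged} and~\ref{thm:block} combine into our main result.

\begin{theorem}[Query threshold]\label{thm:main}
Let the reward entries be independent standard Gaussians.
For every graph $G$ on $n$ vertices, every $L\ge2$ and all integers $s,Q\ge0$,
\begin{align*}
\ALG_{nL^s}(G)&\ge\sqrt{2\ln L}\;\Lambda_s(G)-3n,\\
\ALG_Q(G)&\le\sqrt{2\ln L}\;\Lambda_s(G)+\eta_Ln+2n\sqrt{\frac{\ln(Q+n+1)}{s+1}}.
\end{align*}
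\end{theorem}

\begin{corollary}[The query exponent of each graph]\label{cor:exponent}
For every $\varepsilon>0$ there is $L_0$ such that the following holds for all $L\ge L_0$, all graphs $G$ and all $s\ge0$.
Some algorithm with $nL^s$ queries has ratio at least $\Lambda_s(G)/n-\varepsilon$.
Every algorithm with ratio greater than $\Lambda_s(G)/n+\varepsilon$ has a query budget $Q>L^{\varepsilon^2s/8}-n-1$.
\end{corollary}

\begin{proof}
If $Q+n+1\le L^{\varepsilon^2s/8}$, the last error term in Theorem~\ref{thm:main} is at most $\frac\varepsilon2\sqrt{2h}\,n$.
Divide by $\E\OPT$, and use~\eqref{eq:opt} together with $\kappa_L/\sqrt{2h}\to1$ and $\eta_L/\sqrt h\to0$.
\end{proof}

For polynomial budgets, consider any sequence of pairs $(G,L)$, and put $\ell:=\lceil\log_L(nL)\rceil$.
With $c$ ranging over the positive integers and limits taken along the sequence, define
\[
\rho^*:=\sup_c\,\liminf\frac{\ALG_{(nL)^c}(G)}{\E\OPT},\qquad
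\lambda^*:=\sup_c\,\liminf\frac{\Lambda_{c\ell}(G)}n,\qquad
\mu^*:=\sup_c\,\liminf\frac{\mu_{c\ell}(G)}n .
\]
Thus $\rho^*$ is the supremum of the ratios attainable with polynomially many queries.

\begin{corollary}[Polynomially many queries]\label{cor:dichotomy}
\leavevmode
\begin{enumerate}
\item If $L\to\infty$, at any rate, then $\rho^*=\lambda^*$.
In particular, $\rho^*=1$ if and only if $\mu^*=1$.
\item For arbitrary $L\ge2$, we have $c_1\mu^*\le\rho^*\le c_2(\mu^*)^{1/4}$, with absolute constants $c_1,c_2>0$.
In particular, $\rho^*>0$ if and only if $\mu^*>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $nL^{c\ell}\le(nL)^{2c+1}$, both lower bounds on $\rho^*$ follow from Theorem~\ref{thm:block} and~\eqref{eq:opt}.
For the upper bounds, let $Q=(nL)^c$ and $s=c'\ell$.
Then $\ln(Q+n+1)\le(c+1)\ell h$, so Theorem~\ref{thm:normal} gives
\[
\ALG_Q(G)\le\Gamma_s(G)+2n\sqrt{(c+1)h/c'}.
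\]
Apply Theorem~\ref{thm:staged} for part~1 and Theorem~\ref{thm:allL} for part~2.
Divide by $\E\OPT\ge\kappa_Ln$, take the limit inferior, and let $c'\to\infty$.
Lemma~\ref{lem:parameters} shows that $\lambda^*=1$ if and only if $\mu^*=1$.
\end{proof}

\subsection{Bandits and other reward distributions}

In the Bayesian bandit problem, the Gaussian tables are drawn once.
In each of $T$ rounds the learner plays a labeling $x^t$ and observes $f_v(x^t)$ for every $v$, with independent standard Gaussian noise added.
Let $\BAN_T(G)$ be the supremum of $\frac1T\sum_t\E F(x^t)$ over all learners, with no restriction on computation.

\begin{corollary}[Polynomial horizons]\label{cor:bandit}
We have $\BAN_T(G)\le\ALG_{nT}(G)$.
For positive integers $k,Q$ and $T\ge k^2Q$, we have $\BAN_T(G)\ge\ALG_Q(G)-\frac3k\E\OPT$.
Consequently, Corollary~\ref{cor:dichotomy} remains true when $\ALG$ is replaced by $\BAN$ in the definition of $\rho^*$.
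\end{corollary}

For example, when $L\to\infty$, the Bayesian regret per round can be made an arbitrarily small fraction of $\E\OPT$ within a polynomial horizon if and only if $\mu^*=1$.

The proof of Theorem~\ref{thm:main} controls the individual rewards as well as their sum.
It therefore extends to other laws, including vertex-dependent Gaussians of variance at most $1$ and rare rewards of the form $(Z-t)^+$.

\begin{theorem}\label{thm:lipschitz}
For each $v$, let $\phi_v:\mathbb R\to\mathbb R$ be a known nondecreasing $1$-Lipschitz function.
Suppose that all entries are independent, and that those of $f_v$ are distributed as $\phi_v(Z)$ for a standard Gaussian $Z$.
Then Theorem~\ref{thm:main} holds with $\sqrt{2\ln L}\,\Lambda_s(G)$ replaced by the maximum of $\sum_v\phi_v(\sqrt{2a_v\ln L})$ over all schedules and allocations.
\end{theorem}

Both statements are proved in Appendix~\ref{app:extensions}.

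\section{A polynomial-time algorithm on lattices of large degree}

Let $G_{\sigma,p}$ be the graph on $\mathbb Z_\sigma^d$ that joins vertices at cyclic $\ell_\infty$-distance at most $p$, where $2p<\sigma$.
It models spatial interference of radius $p$.
Its degree is $(2p+1)^d-1$, and the treewidth of its square is at least as large.
Even for $p=o(\sigma)$, the degree can be $n^{1-o(1)}$.
For $d=1$ we obtain the adjacent NK model with $K=2p$.

\begin{theorem}\label{thm:lattice}
Fix $L\ge2$ and $d\ge1$.
Let $p\to\infty$ with $2p/\sigma\to\beta\in[0,1]$, and let $n=\sigma^d$.
\begin{enumerate}
\item An algorithm using polynomially many queries and arithmetic operations earns at least $((1-\beta)^d-o(1))\sqrt{2h}\,n$ in expectation.
For $\beta=0$, its ratio tends to $1$.
\item If $d=1$ and $Q=e^{o(n)}$, then $\ALG_Q(G_{\sigma,p})\le(1-\beta+o(1))\sqrt{2h}\,n$.
\end{enumerate}
\end{theorem}

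For $d=1$, $L=2$ and every $\beta\in(0,1]$, Chen and Tang~\cite{chentang} show that $\E\OPT/n\to\sqrt{2\ln2}$.
The best ratio attainable in their model with subexponentially many queries is therefore exactly $1-\beta$.

\begin{proof}
\emph{Part 1.}
Let $b:=\min\{p,\lfloor\log_L\sigma\rfloor\}$, which tends to infinity.
Identify $V$ with $\{0,\dots,\sigma-1\}^d$.
Cut each row of the box $\{2p,\dots,\sigma-1\}^d$, in the direction of the last coordinate, into segments of length $b$, leaving fewer than $b$ vertices over.
The segments cover $((1-\beta)^d-o(1))n$ vertices.
Label all other vertices arbitrarily, and then process the segments in lexicographic order.

To a vertex $u$ of a segment, assign the term $v=u-(p,\dots,p)$.
Its neighborhood is a box whose lexicographically last vertex is $u$.
Since $b\le p$, its tail is the prefix of the segment that ends at $u$.
Label each segment by exhaustive search, maximizing the sum of its $b$ assigned terms.
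This takes polynomial time because $L^b\le\sigma$.

Given the earlier labels, the sum is a branching random walk of depth $b$ on the $L$-ary tree, with standard Gaussian steps.
By the Hammersley--Kingman--Biggins theorem~\cite{biggins}, its maximum divided by $b$ tends to $\sqrt{2h}$ almost surely.
By (G2), the means converge to the same limit.
Unassigned terms are never queried and have mean $0$.
The statement on the ratio follows from~\eqref{eq:opt}.

\emph{Part 2.}
Choose $s=o(n)$ with $\ln(Q+n+1)=o(s)$.
By Theorem~\ref{thm:normal}, it suffices to bound the value of a staged strategy with lookahead $s$.
The neighborhoods are arcs of length $k=2p+1$.
Fix an integer $M$, and partition the cycle into $M$ arcs of length at most $\lceil n/M\rceil$.

For large $n$ there is a last index $j$ with $|V\setminus P_j|>Ms$.
One of the $M$ arcs has more than $s$ vertices outside $P_j$.
Let $A$ be the set of terms whose neighborhoods contain this arc, so that $|A|\ge k-\lceil n/M\rceil$.
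No term of $A$ is released before stage $j+2$.
By Lemma~\ref{lem:late} with $S=V\setminus P_{j+1}$, these terms contribute at most $\sqrt{2hnMs}=o(n)$.

Let $i$ be the first stage in which any term is released.
Then $|P_{i-1}|\ge k-s$.
By Lemma~\ref{lem:late} with $S=V\setminus P_{i-1}$, the terms outside $A$ contribute at most
\[
\sqrt{2h\,(n-k+\lceil n/M\rceil)(n-k+s)}.
\]
Divide by $n$, let $n\to\infty$, and then let $M\to\infty$.
\end{proof}

\section{NP-hardness of reaching the threshold}\label{sec:np}

On a lattice, a good schedule is evident.
On general graphs, exploiting one is computationally hard, even though the rewards are random and the benchmark makes only $2n$ queries.
Here a polynomial-time algorithm reads polynomially many binary digits of each answer.

\begin{theorem}\label{thm:np}
Let $L=2$ and $\varepsilon\in(0,1/2)$.
Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm has expected reward at least $n^{-1/2+\varepsilon}\ALG_{2n}(G)$ on all sufficiently large graphs $G$.
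\end{theorem}

The exponent is optimal.
The better of the two constant labelings has expected reward $\sqrt{n/\pi}$, while $\E\OPT=O(n)$.

\begin{proof}
Let $\delta:=\varepsilon/2$, and let $\alpha(\cdot)$ denote the independence number.
For graphs $H$ on $M$ vertices, it is NP-hard to distinguish $\alpha(H)\ge M^{1-\delta}$ from $\alpha(H)\le M^\delta$~\cite{hastad,zuckerman}.
We use the graph-product method of~\cite{cln}.
Let $k:=\lceil1/\delta\rceil$.
Let $G$ have vertex set $V(H)^k$, with two tuples adjacent if they are adjacent in $H$ in some coordinate.
Then $n=M^k$ and $\alpha(G)=\alpha(H)^k$.
We claim that
\[
\alpha(H)^k\le\gr(G)\le\alpha(H)^k+kM .
\]
The lower bound follows by listing an independent set.
For the upper bound, take a sequence $v_1,v_2,\dots$ with witnesses $u_j\in N[v_j]\setminus\bigcup_{i<j}N[v_i]$.
The vertices $v_j$ with $u_j=v_j$ form an independent set.
For each other $j$, choose a coordinate $c$ in which $u_j$ and $v_j$ are adjacent, and record the pair $(c,(v_j)_c)$.
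If indices $i<j$ recorded the same pair, then $u_j$ would lie in $N[v_i]$.
So there are at most $kM$ such indices, which proves the claim.

Suppose that an algorithm as in the statement exists.
If $\alpha(H)\ge M^{1-\delta}$, then Theorem~\ref{thm:block} and Lemma~\ref{lem:parameters} give $\ALG_{2n}(G)\ge n^{1-\delta}/\sqrt\pi$.
The algorithm then earns $\Omega(n^{1/2+\varepsilon/2})$.
If $\alpha(H)\le M^\delta$, then $\gr(G)\le(k+1)n^\delta$.
By Theorem~\ref{thm:normal} with $s=0$, and since $\Gamma_0(G)=0$, the algorithm then earns $O(n^{1/2+\varepsilon/4}\sqrt{\log n})$.

We can simulate the algorithm with exponentially small error by sampling the digits of the entries on demand.
The reward of a run has second moment at most $\E\max_yF(y)^2=O(n^2)$.
By Chebyshev's inequality, the average of $n^2$ independent runs distinguishes the two cases with high probability.
\end{proof}

\section{Conclusion and open problems}

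For Gaussian tables, adaptive search on any graph reduces to fixing the labels in a predetermined order with bounded lookahead.
This yields an explicit threshold for large label sets, and a characterization of constant-ratio approximability for all label sets.

Three questions remain.
First, for fixed $L$, Theorem~\ref{thm:normal} expresses the threshold as the value of a multistage stochastic program, which we have not evaluated in general.
A combinatorial description of the graphs that admit ratio $1-o(1)$ with binary labels would be useful.
Second, the exponents in Corollary~\ref{cor:exponent} differ by a factor of order $\varepsilon^{-2}$, and we do not know the exact exponent.
Third, query bounds say nothing about the time needed on bounded-degree graphs, where every table can be read.

\begin{thebibliography}{99}
\small

\bibitem{crem}
L.~Addario-Berry and P.~Maillard.
The algorithmic hardness threshold for continuous random energy models.
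arXiv:1810.05129, 2018.

\bibitem{agarwal}
A.~Agarwal, A.~Agarwal, L.~Masoero, and J.~Whitehouse.
Multi-armed bandits with network interference.
In \emph{NeurIPS}, 2024.

\bibitem{biggins}
J.~D. Biggins.
The first- and last-birth problems for a multitype age-dependent branching process.
\emph{Advances in Applied Probability}, 8:446--459, 1976.

\bibitem{bk}
E.~Bolthausen and N.~Kistler.
On a nonhierarchical version of the generalized random energy model.
\emph{Annals of Applied Probability}, 16:1--14, 2006.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{grundy}
B.~Bre\v sar, T.~Gologranc, M.~Milani\v c, D.~F. Rall, and R.~Rizzi.
Dominating sequences in graphs.
\emph{Discrete Mathematics}, 336:22--36, 2014.

\bibitem{cln}
P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai.
Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more.
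In \emph{SODA}, 2013.

\bibitem{chentang}
W.-K. Chen and S.~Tang.
On the fitness landscape in the $NK$ model.
arXiv:2508.12464, 2025.

\bibitem{cfgh}
D.~Conlon, J.~Fox, A.~Grinshpun, and X.~He.
Online Ramsey numbers and the subgraph query problem.
arXiv:1806.09726, 2018.

\bibitem{probes}
U.~Feige, D.~Gamarnik, J.~Neeman, M.~Z. R\'acz, and P.~Tetali.
Finding cliques using few probes.
arXiv:1809.06950, 2018.

\bibitem{hastad}
J.~H{\aa}stad.
Clique is hard to approximate within $n^{1-\varepsilon}$.
\emph{Acta Mathematica}, 182:105--142, 1999.

\bibitem{hs}
B.~Huang and M.~Sellke.
Tight Lipschitz hardness for optimizing mean field spin glasses.
In \emph{FOCS}, 2022.

\bibitem{jamshidi}
F.~Jamshidi, M.~Shahverdikondori, and N.~Kiyavash.
Graph-dependent regret bounds in multi-armed bandits with interference.
arXiv:2503.07555, 2025.

\bibitem{jor}
S.~Janson, K.~Oleszkiewicz, and A.~Ruci\'nski.
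Upper tails for subgraph counts in random graphs.
\emph{Israel Journal of Mathematics}, 142:61--92, 2004.

\bibitem{jmss}
C.~Jones, K.~Marwaha, J.~S. Sandhu, and J.~Shi.
Random Max-CSPs inherit algorithmic hardness from spin glasses.
arXiv:2210.03006, 2022.

\bibitem{kauffman}
S.~A. Kauffman and E.~D. Weinberger.
The NK model of rugged fitness landscapes and its application to maturation of the immune response.
\emph{Journal of Theoretical Biology}, 141:211--245, 1989.

\bibitem{nagl}
M.~Shahverdikondori, S.~Elahi, P.~Thiran, and N.~Kiyavash.
Neighborhood-aware graph labeling problem.
arXiv:2602.08098, 2026.

\bibitem{ss}
S.~Shelah and J.~Spencer.
Zero-one laws for sparse random graphs.
\emph{Journal of the American Mathematical Society}, 1:97--115, 1988.

\bibitem{talagrand}
M.~Talagrand.
Transportation cost for Gaussian and other product measures.
\emph{Geometric and Functional Analysis}, 6:587--600, 1996.

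\bibitem{zuckerman}
D.~Zuckerman.
Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
\emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\appendix

\section{Further discussion of related work}\label{app:related}

\paragraph{Worst-case \name and bandits with interference.}
The lower bounds of~\cite{nagl} concern running time and adversarial, succinctly represented rewards, and they rest on complexity assumptions.
Our query bounds concern black-box random rewards.
They are unconditional and apply to each graph separately.
The regret bounds of~\cite{agarwal,jamshidi} hold for worst-case rewards and grow exponentially with the neighborhood sizes.
Corollary~\ref{cor:bandit} describes, under a prior, horizons at which such bounds can be vacuous.

\paragraph{Random energy models and NK landscapes.}
Addario-Berry and Maillard~\cite{crem} prove that greedy search by blocks is optimal on a tree.
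The block algorithm extends theirs, and part~1 of Theorem~\ref{thm:lattice} uses branching random walks in the same way.
Bolthausen and Kistler~\cite{bk} compute the free energy of a model with a fixed number of non-nested terms.
That static problem corresponds to the optimum of a single block of bounded size as $L\to\infty$.
Chen and Tang~\cite{chentang} determine the optimum of the adjacent NK model with linear-size neighborhoods and prove overlap gap properties.
Theorem~\ref{thm:lattice} adds its query threshold.
Overlap gaps yield lower bounds for stable algorithms on spin glasses and random constraint satisfaction problems~\cite{hs,jmss}.
Those algorithms may read the whole input, so the bounds are incomparable with ours.

\paragraph{Query problems in random graphs.}
The clique and subgraph query problems~\cite{probes,cfgh} are relatives of our problem with pairwise Boolean terms.
They ask for exact query exponents of specific patterns.
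Corollary~\ref{cor:exponent} covers all neighborhood structures, but leaves a constant factor in the exponent and does not address those questions.

\paragraph{Techniques.}
The coupling in Lemma~\ref{lem:transport} is Talagrand's~\cite{talagrand}.
The potential $\psi_i$ and its closure follow the rigid and safe extensions of Shelah and Spencer~\cite{ss}.
Lemma~\ref{lem:moment} is a moment estimate of the kind used for upper tails of subgraph counts~\cite{jor}.
The product bound in Section~\ref{sec:np} adapts the argument for semi-induced matchings in~\cite{cln}.

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:transport}}\label{app:transport}

The one-dimensional inequality of~\cite{talagrand} states the following.
If $\nu$ is absolutely continuous with respect to the standard Gaussian law $\gamma$ on $\mathbb R$, then the nondecreasing map $\Phi$ that sends $\gamma$ to $\nu$ satisfies $\int(\Phi(z)-z)^2\,d\gamma(z)\le2\,\mathrm{KL}(\nu\|\gamma)$.

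Let $\nu_t(\cdot\mid z_{<t})$ be the law of coordinate $t$, given the earlier coordinates, under the Gaussian measure conditioned on $\mathcal E$.
Define $Z'_t$ as the image of $\xi_t$ under the nondecreasing map that sends $\gamma$ to $\nu_t(\cdot\mid Z'_{<t})$.
Then $Z'$ has the required law, and
\[
\E\|Z'-\xi\|_2^2\le2\sum_t\E\,\mathrm{KL}\bigl(\nu_t(\cdot\mid Z'_{<t})\,\big\|\,\gamma\bigr)=2\ln(1/p)
\]
by the chain rule for relative entropy.\qed

\subsection{Proof of Lemma~\ref{lem:parameters}}\label{app:parameters}

For $s=1$, take a matching of terms $v_j$ to vertices $u_j$ in a tail graph, ordered by the block of $u_j$.
Since $\tl(v_i)=\{u_i\}$, we have $u_j\notin N[v_i]$ for $i<j$.
So $\mu_1\le\gr$.
Conversely, take a sequence $v_1,\dots,v_r$ with $u_j\in N[v_j]\setminus\bigcup_{i<j}N[v_i]$.
In the schedule $(V\setminus\{u_1,\dots,u_r\},\{u_1\},\dots,\{u_r\})$, the tail of $v_j$ is $\{u_j\}$.
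So $\mu_1\ge\gr$.

For $s=\Delta(G)+1$, use a single block and match each term $v$ to the vertex $v$.

A matching is an allocation, so $\mu_s\le\Lambda_s$.
For the upper bound, fix a schedule and an allocation.
Cover the tail graph by a set $Y$ of terms and a set $S$ of vertices with $|Y|+|S|\le\mu_s$.
The terms outside $Y$ receive some total mass $t\le|S|$.
Two applications of Cauchy--Schwarz give
\[
\sum_v\sqrt{a_v}\le\sqrt{|Y|(n-t)}+\sqrt{t(n-|Y|)}\le\sqrt{(|Y|+t)(2n-|Y|-t)}.
\]
The function $z(2n-z)$ increases on $[0,n]$, and $|Y|+t\le\mu_s\le n$.\qed

\subsection{Proofs of Corollary~\ref{cor:bandit} and Theorem~\ref{thm:lipschitz}}\label{app:extensions}

\begin{proof}[Proof of Corollary~\ref{cor:bandit}]
A query algorithm can simulate a learner with $n$ queries per round and output the labeling of a uniformly random round.
This proves the first inequality.

For the second, take an algorithm that makes at most $Q$ distinct queries.
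To answer a query to $f_v$, play any labeling that selects the queried entry for $k$ rounds.
Return the average observation at $v$, multiplied by $c_k:=\sqrt{k/(k+1)}$.
The algorithm then runs on tables $g=c_k(f+\zeta)$, where $\zeta$ has independent centered Gaussian entries of variance $1/k$.
The entries of $g$ are independent standard Gaussians, and $\E[f\mid g]=c_kg$.
So the true expected reward of the output is $c_k\ge1-1/k$ times the value of the algorithm.

Reserve the first $kQ\le T/k$ rounds for this simulation, and play the output afterwards.
By symmetry, each reserved round has expected reward at least $-\E\OPT$.
Since $0\le\ALG_Q(G)\le\E\OPT$, we obtain
\[
\BAN_T(G)\ge(1-1/k)^2\ALG_Q(G)-\tfrac1k\E\OPT\ge\ALG_Q(G)-\tfrac3k\E\OPT .
\]
For fixed $k$, both simulations preserve polynomial budgets.
Letting $k\to\infty$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
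Write $f_v=\phi_v\circ g_v$, where the tables $g_v$ are standard Gaussian.
We may assume that queries return entries of $g_v$.
Indeed, an algorithm that sees an entry of $f_v$ can sample the underlying Gaussian from its conditional law.

In the proof of Theorem~\ref{thm:normal}, the staged strategy now earns
\[
\sum_v\phi_v(\xi_{\tau_v})\ge\sum_v\phi_v(Z'_{\tau_v})-\sqrt n\,\|Z'-\xi\|_2,
\]
so that theorem is unchanged.
The proof of Theorem~\ref{thm:staged} up to~\eqref{eq:profile} applies to any staged strategy on the tables $g_v$, whatever its objective.
Since $\phi_v$ is nondecreasing and $1$-Lipschitz, \eqref{eq:profile} gives
\[
f_v(x)\le\phi_v\bigl(\sqrt{2ha_v}\bigr)+1+\sqrt{2(w_v^\Theta-ha_v)^+}.
\]
The error terms are the same as before, which proves the upper bound.

In the proof of Theorem~\ref{thm:block}, the block maximum $Y_i$ is still $\sqrt{|A_i|}$-Lipschitz in the Gaussian entries.
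It is at least $\sum_{v\in A_i}\phi_v(\theta_v)$ with probability at least $2^{-|A_i|-|B_i|}$.
For an active term, $\phi_v(\theta_v)\ge\phi_v(\sqrt{2ha_v})-1$.
An inactive term has $a_v=0$ and contributes $\E\phi_v(Z)\ge\phi_v(0)-1$.
The total loss is again at most $3n$.
\end{proof}

\end{document}
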